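# TWO-SIDED RATES OF CONVERGENCE IN THE HAUSDORFF METRIC FOR ALL ERGODIC SYMMETRIC RANDOM WALKS ON COMPACT CONNECTED LIE GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many steps an ergodic symmetric random walk on a compact connected Lie group needs to come within Hausdorff distance $\epsilon$ of the group. The answer is an explicit integral of the distribution function of the hitting time of one ball. It holds up to a factor 4 in $\epsilon$ and up to constants that depend only on the dimension. No density, mixing rate or Diophantine condition is assumed. The theorem also covers ergodic isotropic Markov chains on spheres. For all these chains it gives a necessary and sufficient condition for the i.i.d. rate. On a torus it becomes a formula in the Fourier coefficients of the step. For instance, the symmetric walk on the circle generated by a badly approximable pair of rotations has rate $(\ln n)^2/n$. The compact connected Lie groups on which every ergodic symmetric walk has the i.i.d. rate are exactly the semisimple ones.

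**Keywords:** Hausdorff metric, random walk on a compact group, cover time, minimal index, rates of convergence.

**2020 Mathematics Subject Classification:** Primary 60B15, 60J05. Secondary 60D05, 62G05.

**Contents.** 1. Introduction. 2. An approach based on the hitting time of one ball. 3. A multiscale study of the numbers of visits. 4. Explicit examples. 5. Proofs.

## 1. INTRODUCTION

The Hausdorff distance between a compact metric space $(\mathbb M,d)$ and a finite subset $A$ is the radius of the largest hole left by $A$:

$$d_H(A,\mathbb M)=\sup_{x\in\mathbb M}\min_{y\in A}d(x,y).\tag{1}$$

Let $(X_i)_{i\ge0}$ be a stationary sequence whose marginal law $\mu$ has support $\mathbb M$, and let $\mathbb X_n=\{X_0,\dots,X_{n-1}\}$. The quantity $d_H(\mathbb X_n,\mathbb M)$ controls the error in estimating the support and its persistence diagrams. For i.i.d. variables with $\mu(B(x,\epsilon))\ge a\epsilon^b$, its mean is $O((\ln n/n)^{1/b})$ [3].

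Dependent samples are studied in [1, 9, 11], with Markov chains on the circle and the torus among the motivating models. Louhichi [11] gives two sufficient conditions for the i.i.d. rate. One combines $\beta$-mixing with an anti-clustering condition. The other is the existence of a *minimal index* $\theta^*\in\,]0,1]$, meaning that for small $\epsilon$ and large $n$,

$$\sup_x\mathbb P\Big(\min_{i<n}d(X_i,x)>\epsilon\Big)\le C(1-a\epsilon^b)^{n\theta^*}.\tag{2}$$

She suggests reading $1/\theta^*$ as a cluster size. Two questions remain. Exactly when does the i.i.d. rate hold? When it fails, how does clustering determine the rate? Both conditions of [11] can fail already for the walk on the circle with steps $\pm\alpha_1,\pm\alpha_2$.

We answer both questions, up to constants, for all ergodic symmetric random walks on compact connected Lie groups. By invariance, the following quantities do not depend on $x$.

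**Definition 1.1.** *Let $T_{x,\epsilon}=\min\{i\ge0:X_i\in B(x,\epsilon)\}$, $F_\epsilon(s)=\mathbb P(T_{x,\epsilon}\le s)$ and $H_\epsilon=1+\mathbb ET_{x,\epsilon}$. Set*

$$\Psi(\epsilon)=H_\epsilon\left(\int_0^\infty\frac{e^{-w^2/2}}{\sqrt{F_\epsilon(H_\epsilon e^{-w^2})}}\,dw\right)^2.\tag{3}$$

Theorem 2.1 states that order $\Psi(\epsilon)$ observations are necessary to have $d_H\le\epsilon$ and sufficient to have $d_H\le4\epsilon$.

The closest earlier result is that of Ding, Lee and Peres [6]. They express the cover time of a *finite* reversible chain, up to constants, through the maximum of a Gaussian free field. The more elementary methods of [8, 10] lose powers of an iterated logarithm. In continuous spaces, exact asymptotics are known for Brownian motion [4, 5, 12]. Walks with singular steps have been studied in discrepancy and in the Wasserstein metric [2, 7, 13]. We know of no earlier two-sided Hausdorff estimate for a general step law.

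The finite theory does not apply directly here. The sequence of cells visited by the walk is not a Markov chain, and the position inside a cell may be remembered for a very long time. We therefore work with numbers of visits to balls. The upper bound is a chaining argument over time scales. For the lower bound, we move at each time scale to a ball that has been visited less, until an empty ball is found. Three classical devices are used: Matthews' random ordering [12], the knockout tournament familiar from lower bounds in sequential prediction, and De Giorgi's shrinking radii.

We do not identify leading constants. Symmetry cannot be dropped, since the deterministic rotation by the golden ratio has rate $1/n$.

Section 2 states the main results and Section 3 the propositions behind them. Section 4 treats examples, and Section 5 contains the proofs. Balls are closed. We write $\mathbb P_z$ for the chain started at $z$, $\mathbb P$ for the stationary chain, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\mu)$. The positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on the number $b$ below, except in Corollaries 2.3 and 4.2, Proposition 4.4 and their proofs, where they may depend on the model.

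## 2. AN APPROACH BASED ON THE HITTING TIME OF ONE BALL

Let $(X_i)$ be a stationary Markov chain on a compact metric space $\mathbb M$, with kernel $P$. We assume the following throughout.

- $(\mathcal A_1)$ The chain is reversible and ergodic.
- $(\mathcal A_2)$ For all $x,y$, some isometry of $\mathbb M$ preserves $\mu$ and $P$, maps $x$ to $y$, and moves no point by more than $d(x,y)$.
- $(\mathcal A_3)$ $\mathbb P_x(X_i\in B(y,r))=\mathbb P_y(X_i\in B(x,r))$ for all $x,y,r,i$.
- $(\mathcal A_4)$ The volume $v(r)=\mu(B(x,r))$ satisfies $v(2r)\le2^bv(r)$ for all $r>0$.

The main example is $X_{i+1}=X_i\xi_{i+1}$ on a compact connected Lie group of dimension $b\ge1$, with a bi-invariant Riemannian metric and Haar measure $\mu$. The steps are i.i.d., $\xi_1^{-1}$ has the law of $\xi_1$, and the support of this law generates a dense subgroup. Left translations give $(\mathcal A_2)$. The identity $d(xS,y)=d(x,yS^{-1})$ gives $(\mathcal A_3)$, and the Bishop–Gromov inequality gives $(\mathcal A_4)$.

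A second example is any ergodic chain on the sphere $S^b$ whose kernel is invariant under the orthogonal group. Plane rotations give $(\mathcal A_2)$, and reflections give reversibility and $(\mathcal A_3)$.

Let $\mathcal C(\epsilon)=\min\{n\ge1:d_H(\mathbb X_n,\mathbb M)\le\epsilon\}$.

**Theorem 2.1.** *Under $(\mathcal A_1)$–$(\mathcal A_4)$, there are constants $c,C>0$, depending only on $b$, such that for all $\epsilon>0$,*

$$\mathbb E\,\mathcal C(\epsilon)\ge c\,\Psi(\epsilon),\qquad\mathbb E\,\mathcal C(4\epsilon)\le C\,\Psi(\epsilon).\tag{4}$$

*Moreover, for all $n\ge1$,*

$$\mathbb P\big(d_H(\mathbb X_n,\mathbb M)\le\epsilon\big)\le\frac{Cn}{\Psi(\epsilon)},\qquad\mathbb P\big(d_H(\mathbb X_n,\mathbb M)>4\epsilon\big)\le2e^{-cn/\Psi(\epsilon)}.\tag{5}$$

The ratio $p\,v(\epsilon)/F_\epsilon(p-1)$ is the mean number of visits to a ball in a window of length $p$, given at least one visit. Its reciprocal is the ratio bounded in [11] by a Bonferroni inequality. Up to constants, $\sqrt{v(\epsilon)\Psi(\epsilon)}$ integrates the square root of this cluster size over the windows $H_\epsilon e^{-w^2}$. A whole profile of cluster sizes thus replaces the single number $1/\theta^*$.

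**Corollary 2.2.** *With $v=v(\epsilon)$,*

$$\max\big(H_\epsilon,\;c\,v^{-1}\ln(e/v)\big)\le\Psi(\epsilon)\le CH_\epsilon\ln(e/v).$$

**Corollary 2.3.** *Suppose in addition that $v(r)\asymp r^b$ for small $r$.*

1. *For large $n$, $\mathbb E\,d_H(\mathbb X_n,\mathbb M)\ge c(\ln n/n)^{1/b}$.*
2. *The bound $\mathbb E\,d_H(\mathbb X_n,\mathbb M)=O((\ln n/n)^{1/b})$ holds if and only if $\Psi(\epsilon)=O(\epsilon^{-b}\ln(1/\epsilon))$.*
3. *If $\Psi(\epsilon)\asymp\epsilon^{-\kappa}\ln^\gamma(1/\epsilon)$ with $\kappa>0$ and $\gamma\ge0$, then $\mathbb E\,d_H(\mathbb X_n,\mathbb M)\asymp(\ln^\gamma n/n)^{1/\kappa}$.*
4. *Condition (2) holds for some $a,\theta^*>0$ if and only if $H_\epsilon=O(\epsilon^{-b})$.*

## 3. A MULTISCALE STUDY OF THE NUMBERS OF VISITS

For $s>0$, define

$$G_s=\sum_{i\ge0}(1+1/s)^{-i-1}P^i=(s^{-1}+I-P)^{-1},\qquad R_s=G_s/s.$$

Then $R_s$ is a Markov kernel, and

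$$PG_s=G_s-I+R_s.\tag{6}$$

Let $g_r(s)=G_s1_{B(x,r)}(x)$. This number does not depend on $x$, is nondecreasing in $r$ and $s$, and lies between $s/(1+s)$ and $s$.

**Lemma 3.1.** *Let $0<r'<r$ and $s>0$.*

1. *We have $G_s1_{B(y,r)}\le g_{2r}(s)$ everywhere, and $G_s1_{B(y,r)}\ge g_{r-r'}(s)$ on $B(y,r')$.*
2. *We have $g_r(s)\le C(r/r')^bg_{r'}(s)$.*
3. *We have $g_r(s)\asymp s\,v(r)/F_r(s)$.*

Fix $\epsilon$, and write $v=v(\epsilon)$, $H=H_\epsilon$ and $\Psi=\Psi(\epsilon)$. Choose $C_0=C_0(b)\ge11$ such that $8g_{16\epsilon}\le C_0g_\epsilon$. For $j\ge0$, put

$$s_j=He^{-2^j},\qquad V_j=C_0\,g_\epsilon(s_j),\qquad a_j=\sqrt{2^jV_j}.$$

We check in Subsection 5.1 that

$$V_0\asymp vH,\qquad v\Psi\asymp\Big(\sum_{j\ge0}a_j\Big)^2.\tag{7}$$

For a given $n$, let $L(x,r)=\sum_{i<n}1_{B(x,r)}(X_i)$.

**Proposition 3.2.** *If $n\ge C\Psi$, then $\mathbb P(d_H(\mathbb X_n,\mathbb M)\le4\epsilon)\ge1/2$.*

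For the lower bound, let $\ell_0=16\,n\,v(2\epsilon)$.

**Definition 3.3.** *An index $j\ge3$ is good if $V_{j-1}\le8V_j$ and $a_j\ge2^{-j}\sqrt{\ell_0}$.*

The next proposition is the main step. A good index lowers the square root of a number of visits by a multiple of $a_j$, unless most of those visits lie near the boundary of the ball.

**Proposition 3.4.** *There are $c_0,C>0$, depending only on $b$, with the following property. Let $0<c_1\le c_0$, $\epsilon\le r'<r\le2\epsilon$ and $\delta=c_1((r-r')/\epsilon)^b$. Let $j$ be good, with $u=2^j\ge\delta^{-13}$. For every $x$ there is a deterministic set $Y(x)$ of at most $e^{u/4}$ points such that, for each $\ell>0$, the following holds outside an event of probability at most $Ce^{-\delta^{12}u}$.*

1. *If $\ell\le4\delta^5a_j^2$ and $L(x,r)\le\ell$, then $L(y,r')=0$ for some $y\in Y(x)$.*
2. *If $\ell\ge\delta^5a_j^2$, $L(x,r)\le\ell$ and $L(x,r')>\ell/4$, then $\sqrt{L(y,r)}\le\sqrt\ell-\delta^6a_j$ for some $y\in Y(x)$.*

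**Proposition 3.5.** *If $H\le n\le c\Psi$, then $\mathbb P(d_H(\mathbb X_n,\mathbb M)>\epsilon)\ge1/2$.*

## 4. EXPLICIT EXAMPLES

### 4.1. Symmetric walks on a torus

Let $\mathbb M=\mathbb R^b/\mathbb Z^b$ and $\lambda_k=1-\mathbb E\cos(2\pi k\cdot\xi_1)$ for $k\in\mathbb Z^b$. Ergodicity means that $\lambda_k>0$ for $k\ne0$. Define

$$S_N(s)=\sum_{0<|k|_\infty\le N}\min(s,\lambda_k^{-1}),\qquad S_N=S_N(\infty),\qquad\Theta(N)=\Big(\int_0^\infty\sqrt{S_N(S_Ne^{-w^2})}\,dw\Big)^2.$$

**Proposition 4.1.** *For every ergodic symmetric walk on the torus and every $\epsilon\le c$,*

$$cS_{c/\epsilon}\le H_\epsilon\le CS_{C/\epsilon},\qquad c\,\Theta(c/\epsilon)\le\Psi(\epsilon)\le C\,\Theta(C/\epsilon).$$

**Corollary 4.2.** *Let $\xi_1$ be uniform on $\{\pm\alpha_1,\dots,\pm\alpha_p\}$. Suppose that the generators are badly approximable, that is, $\max_i\operatorname{dist}(k\cdot\alpha_i,\mathbb Z)\ge c|k|_\infty^{-b/p}$ for all $k\ne0$. Then*

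$$\mathbb E\,d_H(\mathbb X_n,\mathbb M)\asymp\begin{cases}n^{-1/(2b)},&p=1,\\ \big((\ln n)^2/n\big)^{1/b},&p=2,\\ (\ln n/n)^{1/b},&p\ge3.\end{cases}$$

None of these walks is strongly mixing, because $\inf_{k\ne0}\lambda_k=0$.

### 4.2. The Möbius chain with wrapped Cauchy steps

The Möbius chain simulated in [11] is the walk on the circle whose step has Fourier coefficients $\varphi^{|k|}$, where $\varphi\in[0,1[$. We obtain the required sample size uniformly in $\varphi$.

**Proposition 4.3.** *Let $N=1/\epsilon$ and $A=1/(1-\varphi)$. For $\epsilon\le c$, and with absolute constants,*

$$\mathbb E\,\mathcal C(\epsilon)\asymp N\ln N+A\ln^2\big(2\min(N,A)\big).$$

### 4.3. Semisimple groups

**Proposition 4.4.** *Let $\mathbb M$ be a compact connected Lie group of dimension $b\ge1$. Then $\mathbb E\,d_H(\mathbb X_n,\mathbb M)\asymp(\ln n/n)^{1/b}$ for every ergodic symmetric walk if and only if $\mathbb M$ is semisimple.*

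This applies, for example, to the symmetric walk generated by any two rotations that generate a dense subgroup of $SO(3)$. The upper bound uses Varjú's estimate [14] and does not require a spectral gap.

## 5. PROOFS

### 5.1. Proof of Lemma 3.1 and of (7)

We first record a uniform hitting estimate.

**Lemma 5.1.** *If $F_\epsilon(s)\ge7/8$, then $\mathbb P_z(T_{x,2\epsilon}\le2s)\ge1/4$ for all $x,z$.*

**Proof.** Let $f(z,y)=\mathbb P_z(T_{y,\epsilon}\le s)$. By $(\mathcal A_2)$, its integral in either variable is constant, and so equals $F_\epsilon(s)$. The sets $\{y:f(z,y)\ge1/2\}$ and $\{y:f(y,x)\ge1/2\}$ therefore have measure at least $3/4$. Choose $y$ in both. By $(\mathcal A_2)$, $\mathbb P_{y'}(T_{x,2\epsilon}\le s)\ge1/2$ for every $y'\in B(y,\epsilon)$. The strong Markov property concludes. $\square$

Such an $s$ exists by ergodicity. Hence all hitting times of balls have geometric tails, $H$ is finite, and we may take $s=8H$.

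If $z\in B(y,r')$, then $B(z,r-r')\subset B(y,r)$. If $z\in B(y,r)$, then $B(y,r)\subset B(z,2r)$. With $f(z)=\mathbb E_z(1+1/s)^{-T_{y,r}}$, the strong Markov property gives

$$G_s1_{B(y,r)}\le g_{2r}(s)f,\qquad G_s1_{B(y,2r)}\ge g_r(s)f.\tag{8}$$

This proves item 1. Item 2 follows by covering a ball of radius $r$ with $C(r/r')^b$ balls of radius $r'/2$, which $(\mathcal A_4)$ allows.

Cut time into blocks of length $\lfloor s\rfloor+1$. Each block contains a visit to $B(y,r)$ with probability $F_r(s)$, and the discount factor over a block is at most $1/2$. Therefore

$$e^{-1}F_r(s)\le\int f\,d\mu\le2F_r(s),\qquad F_r(s')\le(1+s'/s)F_r(s).\tag{9}$$

Integrating (8) and using item 2 proves item 3.

Since $F_\epsilon(2H)\ge1/2$, item 3 and (9) give $g_\epsilon(s)\asymp vH$ for $H/e\le s\le H$. Item 3 also gives $\sqrt{v\Psi}\asymp\int_0^\infty\sqrt{g_\epsilon(He^{-w^2})}\,dw$. The integrand is nonincreasing, and splitting the integral at the points $2^{j/2}$ proves (7). $\square$

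### 5.2. A deviation inequality

**Lemma 5.2.** *Let $W_i,\alpha_i,\beta_i$ be bounded, nonnegative and adapted. Suppose that $W_i\le V$ and $\mathbb E(W_{i+1}\mid\mathcal F_i)\le W_i-\alpha_i+\beta_i$. Then, for $\ell\ge0$ and $t\ge1$,*

$$\mathbb P\Big(\sum_{i<n}\beta_i\le\ell,\ \sum_{i<n}\alpha_i>\big(\sqrt\ell+2\sqrt{tV}\big)^2\Big)\le e^{-t}.$$

**Proof.** For $\lambda>0$, the inequality $1+z\le e^z$ shows that

$$(1+\lambda W_n)\exp\Big(\lambda\sum_{i<n}\Big(\frac{\alpha_i}{1+\lambda V}-\beta_i\Big)\Big)$$

is a supermartingale. Its initial value is at most $e^{\lambda V}$. So, outside an event of probability at most $e^{-t}$, $\sum\beta_i\le\ell$ implies $\sum\alpha_i\le(1+\lambda V)(\ell+V+t/\lambda)$. For $\lambda^2=t/(V(\ell+V))$, the right side equals $(\sqrt{\ell+V}+\sqrt{tV})^2$, which is at most $(\sqrt\ell+2\sqrt{tV})^2$. $\square$

Suppose that $G_s1_B\le V$. By (6), the lemma applies to $(\alpha_i,\beta_i)=(1_B(X_i),R_s1_B(X_i))$, with $W_i=G_s1_B(X_i)$. It also applies to the reversed pair, with $V-W_i$ in place of $W_i$.

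### 5.3. Proof of Proposition 3.2

Let $r_j=(4-2^{-j})\epsilon$ and

$$Q_j(x)=\sum_{i<n}R_{s_j}1_{B(x,r_j)}(X_i)=\int L(y,r_j)\,R_{s_j}(x,dy).$$

The second equality follows from $(\mathcal A_3)$. Lemma 5.1 with $s=8H$, Lemma 3.1 and (7) give $R_{s_0}1_{B(x,3\epsilon)}\ge cv$ everywhere. Thus $Q_0\ge m_0^2$, where $m_0=\sqrt{cnv}$.

For a large constant $K$, define

$$m_{j+1}=(1-2^{-j-2})(m_j-3\sqrt K\,a_j).$$

By (7), if $n\ge C\Psi$ with $C$ large in terms of $K$, then $m_j\ge m_0/2-3\sqrt K\sum_ia_i\ge m_0/4$ for all $j$.

Let $E_j$ be the random set of points $y$ such that $Q_j(y)\ge m_j^2$ and $L(y,r_j)\le(m_j-3\sqrt K\,a_j)^2$. Lemma 5.2, with $t=K2^j$ and $V=V_j$, gives $\mathbb E\mu(E_j)\le e^{-K2^j}$. Hence, with probability at least $1/2$, we have $\mu(E_j)\le e^{-K2^{j-1}}$ for every $j$.

On this event, we prove by induction that $Q_j\ge m_j^2$ everywhere. Let $\eta=r_{j+1}-r_j$. Since $L(x',r_{j+1})\ge L(y,r_j)$ for $y\in B(x',\eta)$,

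$$Q_{j+1}(x)\ge\int L(y,r_j)f(y)\,\mu(dy),\qquad f(y)=\frac{R_{s_{j+1}}1_{B(y,\eta)}(x)}{v(\eta)}.$$

The function $f$ is a probability density, bounded by $V_0/(s_{j+1}v(\eta))\le C2^{bj}e^{2^{j+1}}$. For $K$ large, it gives $E_j$ mass at most $2^{-j-2}$. Outside $E_j$, the induction hypothesis gives $L(y,r_j)>(m_j-3\sqrt K\,a_j)^2$. Hence $Q_{j+1}(x)\ge m_{j+1}^2$.

Finally, $R_s1_B\le1_B+s$. Letting $j\to\infty$ gives $L(x,4\epsilon)\ge m_0^2/16>0$ for every $x$. $\square$

### 5.4. Proof of Proposition 3.4

The constants $C$ below do not depend on $c_1$. Taking $c_0$ small makes $\delta$ as small, and $u$ as large, as needed.

Write $V=V_j$. Goodness gives $s_{j-1}/(1+s_{j-1})\le8s_j$, so that $s_j\ge1/8-e^{-u/2}\ge1/10$. With Lemma 3.1 we obtain, for $s_j\le s\le s_{j-1}$,

$$V\ge1,\qquad n\,v(2\epsilon)\le u^3V,\qquad g_{16\epsilon}(s)\le V,\qquad g_{r-r'}(s)\ge\delta V.\tag{10}$$

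We first construct many balls that are hard to reach from one another, but whose smoothed indicators are almost equal. Given $s$ and points $y_1,\dots,y_m$, put

$$B_k=B(y_k,r),\qquad w_k=G_s1_{B_k},\qquad q_k=R_s1_{B_k},\qquad q=R_s1_{B(x,r)}.$$

A prime denotes the same object with radius $r'$. Let

$$\chi=\max_k\max\big(|q_k-q|,\,|q_k'-q'|\big)\le1.$$

**Lemma 5.3.** *Let $m=\lceil e^{\delta^3u}\rceil$. There are $s\in[s_j,s_{j-1}]$, with $s\ge1$, and points $y_1,\dots,y_m$ such that*

$$w_k\le\delta V/16\ \text{ on }B_l\quad(k\ne l),\qquad n\int\chi\,d\mu\le V/m.\tag{11}$$

**Proof.** *Choice of $s$.* Let $f_y=1_{B(y,8\epsilon)}$ and $U(s)=\langle f_y,G_sf_y\rangle/v(4\epsilon)$, which does not depend on $y$. For $t<s$, the operator $G_s-G_t$ preserves positivity. By reversibility it is also positive semidefinite. We have

$$v(4\epsilon)1_{B(y,4\epsilon)}\le\int f_y(y')f_{y'}\,\mu(dy').$$

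Applying $G_s-G_t$, then $(\mathcal A_3)$ and the Cauchy–Schwarz inequality, gives

$$(G_s-G_t)1_{B(y,4\epsilon)}(z)\le\frac{\langle f_y,(G_s-G_t)f_z\rangle}{v(4\epsilon)}\le U(s)-U(t).$$

By (10), $U(s_{j-1})\le2^bV$. Divide $[s_j,s_{j-1}]$ into $\lceil2^{b+5}/\delta\rceil$ intervals of equal logarithmic length. One of them, $[t,s]$, satisfies

$$U(s)-U(t)\le\delta V/32,\qquad s/t\ge\eta^{-2},\quad\text{where }\eta=e^{-\delta^2u}.$$

In particular $s\ge1$. Let $\tau=\sqrt{st}$, and draw the $y_k$ independently from $R_\tau(x,\cdot)$. Since $\delta^2u\ge u^{11/13}$, the number $m^2u^4\sqrt\eta$ is as small as we wish.

*First inequality.* For $z\in B_l$, $(\mathcal A_2)$ gives

$$w_k(z)\le G_s1_{B(y_k,4\epsilon)}(y_l)\le\delta V/32+G_t1_{B(y_k,4\epsilon)}(y_l).$$

By the resolvent identity $R_\tau G_t=\frac t{\tau-t}(G_\tau-G_t)$, the last term has mean at most $2\eta V$. The first inequality of (11) thus fails with probability at most $64m^2\eta/\delta\le1/4$.

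*Second inequality.* Fix $\rho\in\{r,r'\}$, and let $\phi_y=1_{B(y,\rho)}/v(\rho)$ and $p_y=R_s\phi_y$. These are probability densities, with $p_y(z)=p_z(y)$. By (7), $p_y\le V_0/(s_jv)\le Ce^u$.

Write $\mathcal E(f,f')=\langle f,(I-P)f'\rangle$ for the Dirichlet form. The inequality $(\sqrt a-\sqrt{a'})^2\le(a-a')(\ln a-\ln a')$ and the bound $\int p_y\ln p_y\,d\mu\ge0$ give

$$\mathcal E(\sqrt{p_y},\sqrt{p_y})\le\mathcal E(\ln p_y,p_y)=s^{-1}\langle\ln p_y,\phi_y-p_y\rangle\le Cu/s.$$

(To justify the logarithm, replace $p_y$ by $p_y+\kappa$ and let $\kappa\downarrow0$.)

By $(\mathcal A_2)$, the quantity $\int\|\sqrt{p_y}-\sqrt{p_x}\|_2^2\,R_\tau(x,dy)$ does not depend on $x$. Averaging it over $x$ and using the symmetry of $p$, we see that it equals

$$2\int\langle\sqrt{p_z},(I-R_\tau)\sqrt{p_z}\rangle\,\mu(dz).$$

Since $I-R_\tau\le\tau(I-P)$ as quadratic forms, this is at most $Cu\tau/s\le Cu\eta$. Hence $\|p_{y_k}-p_x\|_1$ has mean at most $C\sqrt{u\eta}$. By (10), the mean of $n\int\chi\,d\mu$ is at most $Cmu^4\sqrt\eta\,V\le V/(4m)$.

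Both inequalities therefore hold for some choice of the points. $\square$

Take $Y(x)=\{y_1,\dots,y_m\}$. By (10), $w_k\le V$ everywhere and $w_k\ge\delta V$ on $B_k'$. In particular, $B'_k$ is disjoint from $B_l$ for $l\ne k$.

Write $Q=\sum_{i<n}q(X_i)$ and $Q'=\sum_{i<n}q'(X_i)$. From now on we use Lemma 5.2 with $t=\delta^{12}u$, so that $\sqrt{tV}=\delta^6a_j$. After discarding an event of probability at most $1/m+e^{-t}$, the hypothesis $L(x,r)\le\ell$ gives

$$\sum_{i<n}\chi(X_i)\le V,\qquad\sqrt Q\le\sqrt\ell+2\delta^6a_j.\tag{12}$$

**Proof of item 1.** Following Matthews, relabel the balls by an independent uniform permutation, which we include in $\mathcal F_0$. The hitting times $T_k$ of the balls $B_k'$ are finite and distinct. Let $\sigma_k=\max(T_1,\dots,T_k)$. For $2\le k\le m$, define

$$I_k=1\{T_k>\sigma_{k-1}\},\qquad J_k=1\Big\{\sum_{\sigma_{k-1}\le i<\sigma_k}(q+\chi)(X_i)>\delta V/4\Big\}.$$

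The $I_k$ are the record indicators of a uniform permutation, so they are independent with means $1/k$. Also, $I_k$ is $\mathcal F_{\sigma_{k-1}}$-measurable.

By (6), $Pw_k\le w_k+q+\chi$. On $\{I_k=1\}$, apply optional stopping from time $\sigma_{k-1}$. Stop at $T_k$, or earlier at the first $i$ whose term would take the sum in $J_k$ above $\delta V/4$. With (11), this gives

$$\delta V\,\mathbb P(J_k=0\mid\mathcal F_{\sigma_{k-1}})\le\delta V/16+\delta V/4\le\delta V/2.$$

It follows that $\mathbb E\prod_k2^{-J_k}(4/3)^{I_k}\le1$. Also $\mathbb E\prod_k(3/4)^{I_k}\le Cm^{-1/4}$. The Cauchy–Schwarz and Markov inequalities give

$$\mathbb P\Big(\sum_kJ_k\le\tfrac18\ln m\Big)\le Cm^{-1/16}.$$

Outside this event, if every $B_k'$ is hit before time $n$, then $\sum_{i<n}(q+\chi)(X_i)\ge\delta^4uV/32$. But when $\ell\le4\delta^5uV$, (12) bounds this sum by $10\delta^5uV$. For small $\delta$, some $B_k'$ is therefore empty.

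**Proof of item 2.** Set $K=\lfloor\delta^9u\rfloor$, $\Lambda=\ell/(32K)$ and $h=\delta\sqrt{\Lambda V}$. Since $\ell\ge\delta^5uV$,

$$\Lambda\ge1,\qquad h\ge\frac V{6\delta},\qquad Kh\ge\tfrac18\delta^{11/2}a_j\sqrt\ell.\tag{13}$$

By Lemma 5.2, after discarding another event of probability at most $e^{-t}$, the hypothesis $L(x,r')>\ell/4$ implies $Q'>\ell/16$.

*The tournament.* The first $2^K\le m$ balls play $K$ knockout rounds. The score of ball $k$ at time $i$ is $L_i(k)=\sum_{i'<i}1_{B_k}(X_{i'})$. The first round starts at time $0$. A round starting at $\sigma$ ends, and the next one starts, at the first $\sigma'>\sigma$ such that

$$\sum_{\sigma\le i<\sigma'}q'(X_i)\ge\Lambda\qquad\text{or}\qquad\sum_{\sigma\le i<\sigma'}\chi(X_i)>V.$$

In the second case, call the round *aborted*. Rounds are finite by ergodicity.

At time $\sigma$, pair the remaining balls by a fixed rule. A duel ends at the first time in $[\sigma,\sigma']$ when the two scores differ by at least $h$, and it is then called *decisive*. If there is no such time, it ends at $\sigma'$. The ball with the smaller score wins, and ties are broken by the label.

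*Most duels are decisive.* Consider a duel between $k$ and $l$, ending at time $\zeta$. Expectations in this step are conditional on $\mathcal F_\sigma$. Let $w=w_k-w_l$ and $\Gamma=P(w^2)-(Pw)^2$. By (6),

$$w(X_i)-w(X_\sigma)+\sum_{\sigma\le i'<i}(1_{B_k}-1_{B_l}-q_k+q_l)(X_{i'})$$

is a martingale. Up to time $\zeta$, the sum of $\chi$ is at most $2V$, so this martingale is bounded by $2h+7V\le3h$. Consequently,

$$\mathbb E\sum_{\sigma\le i<\zeta}\Gamma(X_i)\le9h^2.\tag{14}$$

Let $\psi(z)=(z-\delta V/8)_+^2$. Since $\psi'$ is 2-Lipschitz, $\Gamma\ge P\psi(w)-\psi(Pw)$. We claim that

$$\psi(w)-\psi(Pw)\ge\tfrac14\delta V\,1_{B_k'}-4V\chi.\tag{15}$$

On $B_l$, we have $Pw\le Pw_k\le2w_k\le\delta V/8$. So $\psi(Pw)=0$, and (15) holds there.

Off $B_l$, we have $Pw\le w-1_{B_k}+2\chi$. Convexity and $0\le\psi'(Pw)\le2V$ give $\psi(Pw)\le\psi(w-1_{B_k})+4V\chi$. This proves (15) outside $B_k'$.

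On $B'_k$, we have $w_k\ge\max(\delta V,1/2)$, and (11) gives $z:=w-\delta V/8\ge\frac{13}{16}w_k$. Thus $\psi(w)-\psi(w-1)\ge z\min(z,1)\ge\delta V/4$, which completes the proof of (15).

By (6), $1_{B_k'}\ge q'-\chi-(P-I)w_k'$. Hence

$$\Gamma\ge(P-I)\big(\psi(w)-\tfrac14\delta Vw_k'\big)+\tfrac14\delta Vq'-5V\chi.$$

The function to which $P-I$ is applied has oscillation at most $2V^2$. Summing up to $\zeta$ and using (13) and (14), we get

$$\tfrac14\delta V\,\mathbb E\sum_{\sigma\le i<\zeta}q'(X_i)\le9h^2+12V^2\le10h^2.$$

The expected sum is therefore at most $40\delta\Lambda\le\Lambda/4$. With conditional probability at least $3/4$, the duel is decisive or its round is aborted.

Let $Z_p$ be $1$ if round $p$ is aborted, and the proportion of decisive duels in that round otherwise. By Azuma's inequality, $\sum_pZ_p\ge K/2$ outside an event of probability at most $e^{-K/32}$. We discard this event.

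*The score of the champion.* Each round uses at most $2\Lambda$ of the sum of $q'$, and $2\Lambda K=\ell/16<Q'$. So the tournament ends before time $n$. By (12), no round is aborted.

Give each ball the initial weight $2^{-K}$. At the end of a duel, transfer the loser's weight to the winner. Each round transfers total weight $1/2$. Let $\omega_k(i)$ be the weights after all transfers at time $i$, and put $\alpha_i=\sum_k\omega_k(i)1_{B_k}(X_i)$.

Step $i$ of the chain increases the weighted average of the scores by $\alpha_i$. A transfer decreases it by the transferred weight times the difference of the two scores. The centre $y$ of the champion therefore satisfies

$$L(y,r)\le\sum_{i<n}\alpha_i-\frac h2\sum_pZ_p\le\sum_{i<n}\alpha_i-\frac{Kh}4.\tag{16}$$

Let $\pi_i$ be the total weight transferred at time $i+1$. Both $\pi_i$ and the weights $\omega_k(i+1)$ are $\mathcal F_i$-measurable. Lemma 5.2 thus applies with

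$$W_i=\sum_k\omega_k(i)w_k(X_i),\qquad\beta_i=(q+\chi)(X_i)+V\pi_i.$$

By (12), $\sum_{i<n}\beta_i\le(\sqrt\ell+2\delta^6a_j)^2+KV$, and this is at most $4\ell$. Outside one more event of probability at most $e^{-t}$,

$$\sum_{i<n}\alpha_i\le\ell+C\delta^6a_j\sqrt\ell+KV.$$

Since $KV\le Kh/8$, (13) and (16) give

$$L(y,r)\le\ell-\big(\tfrac1{64}\delta^{11/2}-C\delta^6\big)a_j\sqrt\ell\le\ell-2\delta^6a_j\sqrt\ell\le(\sqrt\ell-\delta^6a_j)^2.$$

In both items, the discarded events have total probability at most $Ce^{-\delta^{12}u}$. $\square$

### 5.5. Proof of Proposition 3.5

Fix a small $c_1=c_1(b)$. For $k\ge0$, put

$$r_k=\Big(1+\frac1{k+1}\Big)\epsilon,\qquad\ell_k=4^{-k}\ell_0,\qquad\delta_k=c_1\big((k+1)(k+2)\big)^{-b},$$

$$D_k=\lceil13\log_2(1/\delta_k)\rceil,\qquad A_k=\delta_k^{-6}\sqrt{\ell_k}.$$

*A deterministic schedule.* Let $j_0=0$. At stage $k$, consider the good indices $j\ge j_k+D_k$. There are three cases.

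- (a) One of them satisfies $4\delta_k^5a_j^2\ge\ell_k$. We stop.
- (b) All of them satisfy $\delta_k^5a_j^2<\ell_{k+1}$, and the sum of their $a_j$ is at least $D_kA_k$. We let $j_{k+1}$ be the first index at which the partial sum reaches $D_kA_k$, and pass to stage $k+1$.
- (c) Neither (a) nor (b) holds. We stop.

There are finitely many good indices, since each has $s_j\ge1/10$. So the procedure stops.

Suppose that it stops in case (c). At each stage $k$, all the indices considered satisfy $a_j\le A_k$. Moreover $a_j\le2^{j/2}a_0\le C2^{j/2}\sqrt{\ell_0}$, because $n\ge H$. Hence

$$\sum_{j\text{ good}}a_j\le\sum_{j<D_0}a_j+\sum_{k\ge0}(D_k+1+D_{k+1})A_k\le C\sqrt{\ell_0}.$$

If $j\ge3$ is not good, then $a_j\le a_{j-1}/2$ or $a_j\le2^{-j}\sqrt{\ell_0}$. It follows that $\sum_ja_j\le C\sqrt{\ell_0}$. By (7), this is impossible when $n\le c\Psi$ with $c$ small. So the procedure stops in case (a).

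*Following the schedule.* We construct deterministic finite sets $Y$. Outside exceptional events, stage $k$ will start with a point $y\in Y$ such that $L(y,r_k)\le\ell_k$. For $k=0$, take any singleton. By Markov's inequality, the exceptional probability is at most $1/16$.

In case (b), the good indices in $[j_k+D_k,j_{k+1}]$ contain a residue class modulo $D_k$ on which $\sum a_j\ge A_k$. Start with $\ell=\ell_k$, and use the indices of this class in increasing order, as long as $\ell>\ell_{k+1}$. At each index, apply item 2 of Proposition 3.4, with radii $r_k$ and $r_{k+1}$, to every $x\in Y$. Add all the sets $Y(x)$ to $Y$, and decrease $\sqrt\ell$ by $\delta_k^6a_j$. Since $\ell/4\le\ell_{k+1}$, this preserves the property

$$\text{some }y\in Y\text{ satisfies }L(y,r_k)\le\ell\ \text{ or }\ L(y,r_{k+1})\le\ell_{k+1}.$$

As $\delta_k^6A_k=\sqrt{\ell_k}$, the class has enough indices to reach $\ell\le\ell_{k+1}$. At that point either alternative gives the property required to start stage $k+1$.

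In case (a), apply item 1 with $\ell=\ell_k$ to every $x\in Y$. It produces an empty ball of radius $r_{k+1}>\epsilon$.

*The exceptional events.* Let $u=2^j$, where $j$ is the last index used, with $u=1$ initially. By induction, $|Y|\le e^u$. If the next index $j'$ is used at stage $k$, then $2^{j'}\ge\delta_k^{-13}u$. Its exceptional events have total probability at most $Ce^{u-u/c_1}$. For small $c_1$, the sum of these bounds over $u=1,2,4,\dots$ is at most $1/4$. Thus $d_H(\mathbb X_n,\mathbb M)>\epsilon$ with probability at least $1/2$. $\square$

### 5.6. Proof of Theorem 2.1

By $(\mathcal A_2)$, the law of $\mathcal C(r)$ does not depend on the starting point. The Markov property gives

$$\mathbb P(\mathcal C(r)>kn)\le\mathbb P(\mathcal C(r)>n)^k,\qquad\mathbb P(\mathcal C(r)\le n)\le n/\mathbb E\,\mathcal C(r).\tag{17}$$

Since $F_\epsilon\le1$, we have $\Psi\ge H\ge1$. Proposition 3.2 and (17) then prove the two assertions at radius $4\epsilon$.

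We always have $\mathbb E\,\mathcal C(\epsilon)\ge H$. Let $c$ be the constant of Proposition 3.5. If $c\Psi\ge2H$, that proposition with $n=\lfloor c\Psi\rfloor$ gives $\mathbb E\,\mathcal C(\epsilon)\ge c\Psi/4$. Otherwise $\mathbb E\,\mathcal C(\epsilon)\ge H>c\Psi/2$. The first inequality of (5) now follows from (17). $\square$

### 5.7. Proofs of Corollaries 2.2 and 2.3

The bound $F_\epsilon(s)\le(s+1)v$ gives $H\ge1/(2v)$, and $s/F_\epsilon(s)\ge1/(2v)$ for $s\ge1$. Thus $\Psi\ge\max(H,(2v)^{-1}\ln H)$. By (9), $s/F_\epsilon(s)\le\min(6H,s/v)$ for $s\le H$. Integrating proves Corollary 2.2.

Let $\epsilon_n=(\ln^\gamma n/n)^{1/\kappa}$. An upper bound $\Psi(\epsilon)\le C\epsilon^{-\kappa}\ln^\gamma(1/\epsilon)$ gives $\Psi(t\epsilon_n)\le Cnt^{-\kappa}$ for $t\ge1$, as long as $t\epsilon_n$ is below a fixed radius. Integrating the second inequality of (5) gives $\mathbb E\,d_H\le C\epsilon_n$. The corresponding lower bound on $\Psi$, with the first inequality of (5), gives $\mathbb P(d_H\le t\epsilon_n)\le Ct^\kappa$ for $t\le1$. Hence $\mathbb E\,d_H\ge c\epsilon_n$. With Corollary 2.2, this proves items 1 and 3 and the sufficiency in item 2.

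Conversely, suppose that the i.i.d. rate holds. By Markov's inequality, $\mathbb P(d_H\le\epsilon)\ge1/2$ for some $n=O(\epsilon^{-b}\ln(1/\epsilon))$. Then (5) gives $\Psi(\epsilon)\le Cn$.

For item 4, summing (2) over $n$ gives $H_\epsilon=O(\epsilon^{-b})$. For the converse, iterating Lemma 5.1 gives $\mathbb P(T_{x,2\epsilon}\ge n)\le Ce^{-cn/H_\epsilon}$. $\square$

### 5.8. Proof of Proposition 4.1

Let $K_N$ be the Fejér kernel, with $\widehat K_N(k)=\prod_i(1-|k_i|/N)_+$. It is nonnegative, at least $cN^b$ on $B(0,c/N)$, and at most $CN^b\prod_i(1+N\operatorname{dist}(x_i,\mathbb Z))^{-2}$. Lemma 3.1 gives

$$N^bg_{1/N}(s)\asymp G_sK_N(0)=\sum_k\frac{\widehat K_N(k)}{s^{-1}+\lambda_k}.$$

Since $\widehat K_N\le1_{\{|k|_\infty\le N\}}\le2^b\widehat K_{2N}$, the same lemma yields

$$s/F_\epsilon(s)\asymp s+S_N(s)\qquad\text{whenever }N\asymp1/\epsilon.\tag{18}$$

For a real even trigonometric polynomial $f$ of mean $1$, put

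$$\phi_f(x)=\sum_{k\ne0}\widehat f(k)\lambda_k^{-1}\cos(2\pi k\cdot x).$$

Then $\phi_f$ has mean zero and $(P-I)\phi_f=1-f$.

First take $f=K_{2N}$ with $N=\lfloor c/\epsilon\rfloor$. Then $\phi_f(X_i)-i$ is a supermartingale, and $\phi_f\ge2^{-b-1}S_N$ on $B(0,\epsilon)$. Optional stopping gives $H\ge cS_N$.

Next choose an even Schwartz function $f_0$ on $\mathbb R^b$, with integral $1$ and compactly supported Fourier transform, that is nonpositive outside the unit ball. A multiple of $(1-|x|^2)f_1(Rx)^2$ will do, where $f_1\ne0$ is real and even, $\widehat f_1\in C_c^\infty$ and $R$ is large. Let $f$ be the periodization of $\epsilon^{-b}f_0(\cdot/\epsilon)$. Then $(P-I)\phi_f\ge1$ outside $B(0,\epsilon)$. Hence $H\le1+2\|\phi_f\|_\infty\le CS_{C/\epsilon}$.

The function $S_N(\cdot)$ is nondecreasing and concave, and $S_N(s)\ge\min(s,S_N)$. Inserting (18) and the two bounds on $H$ in (3) gives the bounds on $\Psi$. $\square$

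### 5.9. Proofs of Corollary 4.2 and Proposition 4.3

Let $z_k=(k\cdot\alpha_i)_{i\le p}\in\mathbb R^p/\mathbb Z^p$, so that $\lambda_k\asymp d(z_k,0)^2$. Put $\mathcal N=N^b$. For $|k|_\infty\le N$, the points $z_k$ are $c\mathcal N^{-1/p}$-separated. By the pigeonhole principle, at least $c\mathcal Nt^p$ of them lie within distance $t\le1$ of $0$. The $j$-th smallest nonzero $\lambda_k$ is therefore of order $(j/\mathcal N)^{2/p}$.

- If $p=1$, then $S_N\asymp\mathcal N^2$ and $S_N(s)\le C\mathcal N\sqrt s$. So $\Theta(N)\asymp\mathcal N^2$.
- If $p=2$, then $S_N(s)\asymp\mathcal N\ln\mathcal N$ for all $s\ge\sqrt{\mathcal N}$. So $\Theta(N)\ge c\mathcal N\ln^2\mathcal N$.
- If $p\ge3$, then $S_N\asymp\mathcal N$.

By Proposition 4.1 and Corollary 2.2, $\Psi(\epsilon)$ is of order $\epsilon^{-2b}$, $\epsilon^{-b}\ln^2(1/\epsilon)$ and $\epsilon^{-b}\ln(1/\epsilon)$ respectively. Corollary 2.3 then proves Corollary 4.2.

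For wrapped Cauchy steps, $\lambda_k\asymp\min(1,|k|/A)$. With $K=\min(N,A)$, we get $S_N\asymp N+A\ln(2K)$. Corollary 2.2 bounds $\Psi$ by a multiple of $N\ln N+A\ln(2K)\ln N$. Considering separately $N\le A^2$ and $N>A^2$ gives the stated upper bound for $\Psi$.

Corollary 2.2 also gives $\Psi\ge c(N\ln N+A)$. For large $K$ and $s\ge A/\sqrt K$,

$$S_N(s)\ge c\sum_{\sqrt K\le k\le K}A/k\ge cA\ln K.$$

Since $S_N\ge A$, this gives $\Theta(N)\ge cA\ln^2K$. So $\Psi(\epsilon)$ has the stated order. That order is unchanged when $\epsilon$ is divided by $4$, and (4) proves Proposition 4.3. $\square$

### 5.10. Proof of Proposition 4.4

Suppose that $\mathbb M$ is semisimple, and let $\bar P=(I+P)/2$. The support of the lazy step contains the identity and generates a dense subgroup. Varjú's estimate [14, Theorem 6 and Corollary 7] then states that every nonzero Lipschitz function $f$ of mean zero satisfies

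$$\|\bar Pf\|_2\le\Big(1-c\ln^{-2}\big(2+\|f\|_{\rm Lip}/\|f\|_2\big)\Big)\|f\|_2.$$

For small $r$, choose a $(2/r)$-Lipschitz function $f$ with $1_{B(x,r/2)}\le f\le1_{B(x,r)}$. The operator $\bar P$ does not increase Lipschitz constants. So, for each fixed $D$, iteration gives $\|\bar P^if-\int f\,d\mu\|_2\le r^D$ when $i\ge C\ln^3(1/r)$. For large $D$, the Lipschitz bound turns this into $\|\bar P^if-\int f\,d\mu\|_\infty\le r^{b+1}$.

Taking $r=\epsilon$, and then $r=\max(2\epsilon,e^{-(i/C)^{1/3}})$, we obtain

$$\bar P^i1_{B(x,\epsilon)}\ge c\epsilon^b\quad\big(i\ge C\ln^3(1/\epsilon)\big),\qquad\bar P^i1_{B(x,\epsilon)}\le C\big(\epsilon^b+e^{-ci^{1/3}}\big)\quad(i\ge0).$$

From any starting point, the mean number of visits to $B(x,\epsilon)$ in $\lceil\epsilon^{-b}\rceil$ lazy steps thus lies between two positive constants. By the strong Markov property, a visit occurs with probability at least $c$. Laziness only delays visits, so $H_\epsilon\le C\epsilon^{-b}$. Corollaries 2.2 and 2.3 give the rate.

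If $\mathbb M$ is not semisimple, there is a Lipschitz homomorphism from $\mathbb M$ onto $\mathbb R/\mathbb Z$. Let the step be uniform on the preimage of $\{\pm\alpha\}$, where $\alpha$ is a Liouville number. This walk is symmetric and ergodic. For infinitely many $k$, we have $\operatorname{dist}(k\alpha,\mathbb Z)\le k^{-b-1}$. For $n=\lfloor k^{b+1}/4\rfloor$, the image of $\mathbb X_n$ lies within $1/(4k)$ of a translate of $k^{-1}\mathbb Z/\mathbb Z$. Hence $d_H(\mathbb X_n,\mathbb M)\ge cn^{-1/(b+1)}$ along this subsequence, and the i.i.d. rate fails. $\square$
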